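\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Edge Removal in Super-Source Networks with Noise, Distortion and Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho, Effros and Jalali showed that if one node of an acyclic network of noiseless links holds all the messages, then deleting a link of capacity $\e$ costs each message at most $\e$ in rate. We extend this theorem to noisy networks and to lossy and functional demands. The sources are independent, memoryless and finite-valued, they are all available at one node, and side information may be used for decoding. In any deterministic network, the deletion costs a source at most $\e/\rho$ letters per network use, where $\rho$ is the smallest Wyner--Ziv rate among its decoders. This constant is optimal for every source and distortion measure. In an arbitrary discrete memoryless network, which may have broadcast, interference and cycles, the bound becomes $(\e+\Gamma)/\rho$ for a single-letter quantity $\Gamma$. An example shows that a term of order $\Gamma$ is needed. In a real Gaussian network with $N$ nodes besides the source, one can take $\Gamma=N/2$, whatever the channel gains and the demands.
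\end{abstract}

\section{Introduction}

The capacity region of a network with general demands is usually unknown, even when all the data start at one node. One way around this difficulty is to compare a network with a simpler one without computing either region. The most basic comparison concerns the deletion of a link of capacity $\e$. Ho, Effros and Jalali \cite[Theorem~1]{HEJ} proved that if a \emph{super source} holds all the messages, then no rate needs to drop by more than $\e$. Their theorem assumes an acyclic network of noiseless links and sinks that want entire independent messages and have no side information. They propose noisy broadcast, multiple access and interference links as a direction for further work.

For independent messages on noiseless links, similar bounds have since been proved for linear codes and certain multiple unicast topologies \cite{JEH}, for further classes of encoding functions \cite{WLE}, and, with a network-dependent constant, for undirected networks \cite{LE}. Continuity of the lossless rate region of super-source networks is studied in \cite{GEB}. Less is known with noise. A loss linear in $\e$ can fail when there are several transmitters \cite{NEL}. Even the continuity of capacity as an added link vanishes is equivalent to an exponentially strong converse \cite{KK}. For Gaussian networks with multicast or private messages, the cut-set bound is achievable to within half a bit per node \cite{LKK}, which limits the value of a link in those cases. That route is closed for general demands, where the cut-set bound is not tight even without noise. Lossy demands reduce to messages when each source has a single destination \cite{TCDS}, but this does not cover multiple descriptions or decoders with different side information.

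In this paper we keep the super source and lift the other restrictions. Let $\rho_j$ be the smallest number of bits per letter that any decoder of source $j$ would need on a private link. For independent finite-alphabet memoryless sources, with side information used only for decoding, we prove the following.
\begin{enumerate}
\item In every discrete memoryless network, deleting links of total capacity $\e$ costs source $j$ at most $(\e+\Gamma)/\rho_j$ (Theorem~\ref{th:main}). The quantity $\Gamma$ depends only on the channel, and it is zero for wireline and other deterministic networks. The theorem also says how the cost is shared among the sources, and it allows the channel law to be changed.
\item The factor $1/\rho_j$ is optimal for every choice of sources and distortion measures. Also, $\Gamma$ cannot be replaced by any function of $\e$ alone (Theorem~\ref{th:sharp}).
\item In a real Gaussian network, the same bound holds with $\Gamma$ equal to half a bit per node (Theorem~\ref{th:gauss}).
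\end{enumerate}
The theorem of \cite{HEJ} is contained in the case $\Gamma=0$, $\rho_j=1$. To our knowledge, the bounds for general lossy demands with side information, and for noisy networks with general demands, are new. We make no claim about sources located at different nodes.

The proof has two steps. First, the super source simulates the noisy network and issues a short announcement that lets each relay replace its real observation by the simulated one. Second, the source permutes its data and inserts pilot blocks until the announcement takes a value agreed in advance, so that it need not be sent. Each decoder identifies the permutations it needs from the pilots.

Several ingredients are borrowed. Forcing a link to a fixed value is the idea of \cite{HEJ}. Precomputing the state of the relays at the source underlies distributed decode--forward \cite{LKK} and the codebook pruning of \cite{AK}. Emulating channels across stacked copies of a code comes from \cite{KEM}. The second step uses covering by permutations \cite{Ahlswede}, multicoding \cite{Marton}, and the observation that a system which delivers a source within a given distortion can serve as a channel \cite{ASM,TCDS}.

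The rest of the paper proceeds as follows. Section~\ref{s:model} sets up the model. Sections~\ref{s:bound} and~\ref{s:remove} carry out the two steps. Section~\ref{s:effect} proves the main theorem and examines its tightness, and Section~\ref{s:gauss} treats Gaussian networks. Section~\ref{s:conclude} concludes. Appendix~A states the standard results that we use.

\section{System model}\label{s:model}

A network $\Nc$ has nodes $\Vc=\{0,1,\ldots,N\}$, where node $0$ is the super source. The nodes share a memoryless channel $p(y_0,\ldots,y_N|x_0,\ldots,x_N)$, whose alphabets are finite except in Section~\ref{s:gauss}. They are also joined by finitely many directed noiseless links, and link $e$ has capacity $C_e$. Cycles and parallel links are allowed. The network is \emph{deterministic} if the channel outputs are functions of the inputs, and \emph{wireline} if they are constant.

Node $0$ observes $k$ sources $S_1,\ldots,S_k$. There are finitely many decoders. Decoder $t$ sits at a node $v_t\ne0$ and is interested in one source $j_t$. A node may host several decoders, and every source has at least one. Decoder $t$ observes side information $U_{t,j}$ about source $j$ for each $j$ in a set $\Kc_t$, and we take $U_{t,j}$ to be constant for $j\notin\Kc_t$. For each $j$, the letters of $(S_j,(U_{t,j})_t)$ are i.i.d.\ on a finite alphabet. These processes are independent for different $j$, so dependent streams should be grouped into one source.

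Decoder $t$ has a finite reconstruction alphabet, a distortion level $D_t$, and a distortion measure $d_t(s,u,\hat s)\in[0,1]$, where $s$ and $u$ are letters of $S_{j_t}$ and $U_{t,j_t}$. A demand for a function $f(s,u)$ with vanishing symbol error is the case $d_t=1\{\hat s\neq f(s,u)\}$, $D_t=0$.

A code of length $n$ consists of the following.
\begin{enumerate}
\item Source lengths $\ell_j\ge0$. The block $B_j$ of $\ell_j$ letters of source $j$ is known to node $0$ at the start.
\item A fixed schedule giving the number of bits that link $e$ carries at each time $i=1,\ldots,n$, with at most $nC_e$ bits in total.
\item Encoding functions. At time $i$, each node chooses its channel input and outgoing bits as a function of what it received before time $i$. Node $0$ may also use $B=(B_1,\ldots,B_k)$. Encoders do not use side information.
\item Decoding functions. Decoder $t$ forms $\ell_{j_t}$ reconstruction letters from everything that $v_t$ received and from its own side information on $B$.
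\end{enumerate}
For acyclic wireline networks these codes achieve the same rates as the block codes of \cite{HEJ}, since the nodes can transmit one after another in topological order.

The distortion of decoder $t$ is the expected average of $d_t$ over its letters, or zero if $\ell_{j_t}=0$. A vector $\rv\in[0,\infty)^k$ is \emph{achievable} if for every $\delta>0$ some code has $\ell_j\geq n(r_j-\delta)$ for all $j$ and distortion at most $D_t+\delta$ for all $t$. The set $\Rc(\Nc)$ of achievable vectors is closed.

By concatenation we may take $n$ as large as we like. We may also let all nodes and decoders share randomness that is independent of the sources, provided that $n$, the $\ell_j$ and the schedule are fixed. Indeed, by the law of large numbers, some concatenation of independent draws of such a code is a deterministic code with nearly the same distortions.

Write $(S,U)$ for one letter of $(S_{j_t},U_{t,j_t})$. The Wyner--Ziv function of decoder $t$ is
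\begin{align}
R_t(D)=\min I(S;Q|U),\label{eq:wz}
\end{align}
where the minimum is over finite-valued $Q$ with $Q-S-U$ a Markov chain, and over functions $\hat s$ with $\E d_t(S,U,\hat s(Q,U))\le D$. We assume $0<R_t(D_t)<\infty$. This excludes only demands that need no communication and demands that cannot be met at all. Put
\begin{align}
\rho_j=\min_{t:\,j_t=j}R_t(D_t).
\end{align}

Draw an arrow from source $j$ to source $i$ if some decoder $t$ with $j_t=j$ has $i\in\Kc_t$. Let $\Jc(j)$ be the set of sources reachable from $j$, including $j$ itself. Then $\Kc_t\subseteq\Jc(j_t)$, and $i\in\Jc(j)$ implies $\Jc(i)\subseteq\Jc(j)$. If every decoder has side information only about the source that it wants, then $\Jc(j)=\{j\}$.

Logarithms are to base $2$, $x^+=\max(x,0)$, and a set in a subscript selects coordinates.

\section{Bounding networks with an announcement}\label{s:bound}

For $\Delta\ge0$, let $\Nc[\Delta]$ denote the network $\Nc$ with one extra resource. Before time $1$, node $0$ may announce to all nodes a word $W=W(B)$ of at most $n\Delta$ bits. In this section we show that an announcement can compensate for deleted links and for a change of channel.

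Call a set $\Ac\subseteq\Vc$ \emph{closed} if it contains node $0$, no link enters it from outside, and the channel factors as
\begin{align}
p(y|x)=p(y_\Ac|x_\Ac)\,q(y_{\Vc\setminus\Ac}|x).\label{eq:closed}
\end{align}
The set $\Vc$ is always closed. When the noises at different nodes are independent, so is any set that contains node $0$ and every node upstream of one of its members.

Let $\Ac$ be closed. We call $\Nc'$ an \emph{$(\Ac,\e)$-modification} of $\Nc$ if it is obtained by deleting links of total capacity $\e$ whose tails lie in $\Ac$, and replacing the first factor in \eqref{eq:closed} by a channel $p'(y'_\Ac|x_\Ac)$. Plain link deletion is the case $p'=p$.

Write $\Ac^*=\Ac\setminus\{0\}$. For a distribution $P$ of $X_\Ac$, let $Y_\Ac$ and $Y'_\Ac$ be outputs of $p$ and $p'$ that are conditionally independent given $X_\Ac$. Define
\begin{align}
g(P)&=\sum_{v\in\Ac^*}H(Y_v|Y'_v)-H(Y_{\Ac^*}|X_\Ac),\nonumber\\
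\Gamma&=\max_P g(P).\label{eq:gamma}
\end{align}
If the $Y_v$ are independent given $X_\Ac$, then
\begin{align}
g(P)=\sum_{v\in\Ac^*}I(X_\Ac;Y_v|Y'_v).\label{eq:indep}
\end{align}
For $p'=p$, a term of this sum is what node $v$ would learn from a second, independent look at the same input. If $p'=p$ is deterministic, then $\Gamma=0$.

\begin{lemma}\label{lem:sim}
Let $\Nc'$ be an $(\Ac,\e)$-modification of $\Nc$. Consider a code of length $n$ for $\Nc$ in which $X_\Ac$ has distribution $P_i$ at time $i$, and put $G=\frac1n\sum_{i}g(P_i)$. For every $\delta>0$ there is a code for $\Nc'[\e+G+\delta]$ with the same ratios $\ell_j/n$ and with distortions larger by at most $\delta$. In this code, every node transmits by running interleaved copies of its original encoders.
\end{lemma}

\begin{IEEEproof}
Interleave $m$ independent copies of the code, so that time $i$ becomes a slot of $m$ channel uses. Let $\Xv_i$ collect the inputs of $\Ac$ in slot $i$, and let $\Yv_{v,i}$ collect the outputs of node $v$. Order the nodes of $\Ac$ with node $0$ last. Let $\Pi_{v,i}$ consist of $\Xv_i$ and of $\Yv_{u,i}$ for all $u\in\Ac$ that precede $v$.

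By Appendix~A(b), we can generate $\Yv_{v,i}$ as a function of $\Pi_{v,i}$ and a finite-valued seed $\Xi_{v,i}$ independent of $\Pi_{v,i}$, in such a way that
\begin{align}
H(\Yv_{v,i}|\Xi_{v,i})\le I(\Pi_{v,i};\Yv_{v,i})+O(\log m).\label{eq:sfrl}
\end{align}
Take all the seeds to be mutually independent shared randomness. Since $\Ac$ is closed, node $0$ can use the sources and the seeds to compute, slot by slot, all inputs, outputs and outgoing link bits of the nodes in $\Ac$. We call these values \emph{virtual}. By induction over $(i,v)$, their joint distribution with the sources is that of a real execution on $\Nc$.

Let $\Yv'_{v,i}$ be the output at $v$ when the virtual $\Xv_i$ is fed to $p'$. It depends only on the sources, the seeds of earlier slots and fresh channel noise, so it is independent of $\Xi_{v,i}$. Dropping the subscripts, we have
\[
I(\Yv;\Yv'|\Xi)=I(\Yv,\Xi;\Yv')\ge I(\Yv;\Yv').
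\]
Together with \eqref{eq:sfrl}, this gives
\begin{align*}
H(\Yv|\Yv',\Xi)&=H(\Yv|\Xi)-I(\Yv;\Yv'|\Xi)\\
&\le H(\Yv|\Yv')-H(\Yv|\Pi)+O(\log m).
\end{align*}
Sum over $v\in\Ac^*$ and over $i$. The chain rule and the independence of the $m$ copies yield
\begin{align}
\sum_{i=1}^n\sum_{v\in\Ac^*}H(\Yv_{v,i}|\Yv'_{v,i},\Xi_{v,i})\le mnG+O(\log m).\label{eq:sum}
\end{align}
Fix $m$ so that the right side is at most $mn(G+\delta/2)$.

Now interleave $M$ independent copies of this construction. For each $v\in\Ac^*$ and each $i$, node $0$ announces a Slepian--Wolf description of the $M$ virtual values of $\Yv_{v,i}$, designed for a receiver that knows the $M$ values of $(\Yv'_{v,i},\Xi_{v,i})$. It also announces the virtual bits of the deleted links. By \eqref{eq:sum} and Appendix~A(c), $Mmn(\e+G+\delta)$ bits suffice for large $M$.

At the end of slot $i$, each $v\in\Ac^*$ decodes its virtual outputs and from then on uses them in place of the real ones. Node $0$ already knows its own virtual outputs. The head of a deleted link reads the missing bits from the announcement. In all other respects the nodes and decoders follow the original code.

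Compare this with an ideal system in which the nodes of $\Ac^*$ are simply given their virtual outputs. In the ideal system the real inputs of $\Ac$ equal the virtual ones. Hence each of the $n|\Ac^*|$ Slepian--Wolf decoders sees the distribution for which it was designed, and errs with probability tending to zero as $M\to\infty$. The two systems agree up to the first such error. Finally, by \eqref{eq:closed}, everything that the decoders use in the ideal system has the same joint distribution with the sources as on $\Nc$. Since distortion is at most $1$, the lemma follows for large $M$.
\end{IEEEproof}

\section{Removing the announcement}\label{s:remove}

The arguments of this section use a code only as a black box. They apply equally to the Gaussian networks of Section~\ref{s:gauss}.

Fix a deterministic code for $\Nc[\Delta]$. What node $v_t$ receives, including the announcement, determines a map $F_t$ from the side information of decoder $t$ to its reconstruction. This random map takes finitely many values, even if the channel outputs are real numbers. Let $V_t$ consist of $F_t$ and the side information of decoder $t$ on the sources \emph{other than} $j_t$. The following is the usual Wyner--Ziv converse.

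\begin{lemma}\label{lem:info}
If decoder $t$ has distortion at most $D$, where $D\ge D_t$, then $I(B_{j_t};V_t)\ge\ell_{j_t}R_t(D)$.
\end{lemma}

\begin{IEEEproof}
Write $\ell=\ell_{j_t}$ and $V=V_t$. In this proof only, $(S_a,U_a)$ denotes the $a$th letter of source $j_t$ and of the side information on it. Given $S_a$, the letter $U_a$ is independent of $V$ and of all other letters. Therefore $V-S^\ell-U^\ell$ is a Markov chain, and so is $Q_a-S_a-U_a$ for $Q_a=(V,(U_b)_{b\neq a})$. The $a$th reconstruction letter is a function of $(Q_a,U_a)$. Hence
\begin{align*}
I(S^\ell;V)&\ge I(S^\ell;V|U^\ell)\\
&=\sum_a\big[H(S_a|U_a)-H(S_a|V,U^\ell,S^{a-1})\big]\\
&\ge\sum_aI(S_a;Q_a|U_a)\ \ge\ \ell R_t(D),
\end{align*}
where the last step uses the convexity and monotonicity of $R_t$.
\end{IEEEproof}

Thus each letter of source $j$ conveys at least about $\rho_j$ bits to every decoder of that source. The next lemma gives up some letters and uses those bits to do without the announcement.

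\begin{lemma}\label{lem:remove}
If $\rv\in\Rc(\Nc[\Delta])$, then there are $a_1,\ldots,a_k\ge0$ with $\sum_ia_i\le\Delta$ such that the vector $\rv'$ given by
\begin{align}
r'_j=\Big(r_j-\frac1{\rho_j}\sum_{i\in\Jc(j)}a_i\Big)^+\label{eq:loss}
\end{align}
belongs to $\Rc(\Nc)$.
\end{lemma}

\begin{IEEEproof}
Take $\delta>0$ so small that the numbers
\[
\hat\rho_j=\min_{t:\,j_t=j}R_t(D_t+\delta)
\]
are positive. Fix a deterministic \emph{base code} for $\Nc[\Delta]$ with $n\ge1/\delta$, $\ell_j\ge n(r_j-\delta)$ and distortions at most $D_t+\delta$. Let $P=\prod_jP_j$ be the distribution of $B$, and let $W=W(B)$ be the announcement.

Put two sources in the same \emph{class} if each is reachable from the other. Number the sources so that each class is an interval and $\Jc(j)$ consists of the class of $j$ and some earlier classes. Define
\begin{align*}
c_j&=I(B_j;W|B_1,\ldots,B_{j-1}),\\
\lambda_j&=\min\Big\{1,\ \frac{1+\sum_{i\in\Jc(j)}c_i}{\ell_j\hat\rho_j}\Big\},
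\end{align*}
with $\lambda_j=1$ if $\ell_j=0$. Note that $\sum_jc_j=H(W)\le n\Delta$. For a class $\Cc$, write $c(\Cc)=\sum_{j\in\Cc}c_j$. Call source $j$ \emph{live} if $\lambda_j<1$.

\emph{Layout.} The new code runs the base code $L=m^2$ times. All limits below are for $m\to\infty$ with the base code fixed. The inputs to the runs form an array with $k$ rows and $L$ columns, where column $l$ plays the role of $B$ in run $l$. In row $j$, the first $L_j=m\lceil\lambda_jm\rceil$ entries are \emph{pilots} and the remaining $L-L_j$ entries are \emph{data}. A source that is not live has no data.

The numbers $L_j$ cut the columns into at most $k+1$ \emph{segments}, whose lengths are multiples of $m$. Choose distributions $P^{(m)}\to P$ that are supported within the support of $P$ and whose probabilities are multiples of $1/m$. Fix a sequence $w_1,\ldots,w_L$ whose type in each segment is the distribution of $W(B)$ under $P^{(m)}$. Every node knows this sequence.

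Node $0$ takes $L-L_j$ blocks of source $j$ and alters as few of them as possible so that their type becomes the marginal $P^{(m)}_j$. By the law of large numbers, the expected number of altered blocks is $o(L)$.

\emph{Codebook.} Each class $\Cc$ has an index
\[
\theta_\Cc\in\big\{1,\ldots,\lceil2^{L(c(\Cc)+1/(4k))}\rceil\big\}.
\]
Let $\theta[j]$ be the tuple of indices of the classes contained in $\Jc(j)$. For every $j$ and every value of $\theta[j]$, the shared randomness supplies, independently of all other choices,
\begin{itemize}
\item a uniformly random permutation of the data blocks of source $j$, and
\item $L_j$ pilot blocks, each with dummy side information for all decoders, drawn i.i.d.\ from the joint distribution of $B_j$ and its side information.
\end{itemize}
The pilots followed by the permuted data form the \emph{candidate} for row $j$ with label $\theta[j]$.

\emph{Selection.} Node $0$ treats the classes in order. Let $\Cc$ be the current class and $\Cc^-$ the set of earlier sources. The earlier indices are already fixed, so a value of $\theta_\Cc$ determines one candidate for each row in $\Cc$. Node $0$ chooses the smallest $\theta_\Cc$ for which, in every segment, the joint type of $w$ and the rows in $\Cc^-\cup\Cc$ equals the distribution of $(W(B),B_{\Cc^-\cup\Cc})$ under $P^{(m)}$. If there is no such value, the selection fails and a fixed array is used.

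Condition on the data and on successful earlier choices. By Appendix~A(d), at least
\[
2^{LH(B_\Cc|W,B_{\Cc^-})-o(L)}
\]
ways of filling the rows in $\Cc$ meet the requirement. In each of them, both the pilot part and the data part of row $j$ have type $P_j^{(m)}$. The pilots of a candidate are i.i.d.\ with distribution $P_j$, and its data part is uniform on the type class. So a candidate equals the prescribed row $j$ with probability at least $2^{-LH(B_j)-o(L)}$. Since the sources are independent,
\[
\sum_{j\in\Cc}H(B_j)-H(B_\Cc|W,B_{\Cc^-})=c(\Cc).
\]
Thus each value of $\theta_\Cc$ succeeds with probability at least $2^{-Lc(\Cc)-o(L)}$, independently of the other values. The selection fails at $\Cc$ with probability at most $\exp(-2^{L/(4k)-o(L)})$, which tends to zero.

\emph{Transmission.} If the selection succeeds, then the columns of every segment have type $P^{(m)}$, and $W$ maps column $l$ to $w_l$ for every $l$. In run $l$, all nodes act as though $w_l$ had been announced. No announcement is made, yet each run is a correct execution of the base code on its column. Let $F_{t,l}$ be the value of $F_t$ in run $l$.

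For the analysis, attach \emph{ideal} side information to each entry of the selected array. For a pilot it is the dummy side information, and for an unaltered data block it is the real side information. For an altered block it is a fresh sample from the conditional distribution given the new value. The selection never looks at side information. Hence, given a successfully selected array, the runs with their ideal side information are independent, and run $l$ is distributed as the base code conditioned on $B$ being column $l$.

\emph{Decoding.} Let $t$ be a decoder whose source $j=j_t$ is live. A guess $\hat\theta$ of $\theta[j]$ determines a candidate for every row $i\in\Jc(j)$, because $\Jc(i)\subseteq\Jc(j)$. Since $\Kc_t\subseteq\Jc(j)$, the guess tells the decoder which real or dummy side information belongs to each column. The decoder can therefore form the corresponding value $V_{t,l}(\hat\theta)$ of $V_t$.

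Choose $\tau>0$ so that every joint distribution within total variation distance $\tau$ of that of $(B_j,V_t)$ has mutual information at least $I(B_j;V_t)-1/4$. For $l\le L_j$, pair the $l$th pilot of the candidate for row $j$ with label $\hat\theta$ with $V_{t,l}(\hat\theta)$. The decoder \emph{accepts} $\hat\theta$ if the type of these pairs is within $\tau$ of the distribution of $(B_j,V_t)$.

The true label is accepted with probability tending to one. With ideal side information, the type of the pairs converges in probability to the distribution of $(B_j,V_t)$, by the law of large numbers and $P^{(m)}\to P$. The altered blocks affect $o(L)$ columns on average, while $L_j/L\to\lambda_j>0$.

To handle wrong labels, fix a value $\hat\theta$. The selection may have inspected the candidates with this label, so we compare it with a modified selection. The modified rule skips the index that would make $\theta[j]=\hat\theta$ and is otherwise unchanged. Whenever the actual selection succeeds with $\theta[j]\neq\hat\theta$, the modified one produces the same array. So the probability that the selection succeeds and $\hat\theta$ is wrong but accepted is at most the probability that $\hat\theta$ is accepted under the modified selection.

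The modified selection never inspects the candidate for row $j$ with label $\hat\theta$. Also, $V_t$ contains no side information on source $j$. The pilots of this candidate are therefore i.i.d.\ and independent of the sequence $(V_{t,l}(\hat\theta))_l$. By Appendix~A(d) and Lemma~\ref{lem:info}, the acceptance probability is at most
\[
2^{-L_j(\ell_j\hat\rho_j-1/4)+o(L)}\le2^{-L\left(\sum_{i\in\Jc(j)}c_i+3/4\right)+o(L)}.
\]
There are at most $2^{L(\sum_{i\in\Jc(j)}c_i+1/4)+k}$ labels. Hence the probability that the selection succeeds and some wrong label is accepted is at most $2^{-L/2+o(L)}$.

\emph{Distortion and rate.} Having found the label, the decoder applies $F_{t,l}$ to the side information of each data column of row $j$ and undoes the permutation. These columns form a union of segments, so they have type $P^{(m)}$. With ideal side information, their expected distortion is that of the base code with $B\sim P^{(m)}$, whose limit is at most $D_t+\delta$. Altered blocks, failed selections and wrong labels add $o(1)$. So all distortions are at most $D_t+2\delta$ for large $m$.

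The new code carries $(L-L_j)\ell_j$ letters of source $j$ in $nL$ uses of $\Nc$. For every source, live or not, the ratio tends to
\[
\frac{(1-\lambda_j)\ell_j}{n}=\Big(\frac{\ell_j}{n}-\frac{1}{\hat\rho_j}\Big[\frac1n+\sum_{i\in\Jc(j)}\frac{c_i}{n}\Big]\Big)^+.
\]
Let $\delta\to0$ along a sequence on which each $c_i/n$ converges, and call the limit $a_i$. Then $\sum_ia_i\le\Delta$, and $\hat\rho_j\to\rho_j$ by Appendix~A(a). This proves the lemma.
\end{IEEEproof}

\section{Effect of deleting links}\label{s:effect}

Combining the two steps gives the main result.

\begin{theorem}\label{th:main}
Let $\Nc$ be a finite-alphabet super-source network with sources and decoders as in Section~\ref{s:model}. Let $\Nc'$ be an $(\Ac,\e)$-modification of $\Nc$, and let $\Gamma$ be given by \eqref{eq:gamma}. For every $\rv\in\Rc(\Nc)$ there are $a_1,\ldots,a_k\ge0$ with
\[
a_1+\cdots+a_k\le\e+\Gamma
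\]
such that the vector $\rv'$ in \eqref{eq:loss} belongs to $\Rc(\Nc')$. In particular, the rates
\[
\Big(r_j-\frac{\e+\Gamma}{\rho_j}\Big)^+,\qquad j=1,\ldots,k,
\]
are simultaneously achievable on $\Nc'$.
\end{theorem}

\begin{IEEEproof}
Every code has $G\le\Gamma$. So Lemma~\ref{lem:sim} gives $\rv\in\Rc(\Nc'[\e+\Gamma+\delta])$ for every $\delta>0$. Apply Lemma~\ref{lem:remove} to $\Nc'$, and let $\delta\to0$ along a sequence on which the $a_i$ converge. The claim follows because $\Rc(\Nc')$ is closed.
\end{IEEEproof}

Since $\Ac=\Vc$ is always allowed, the theorem covers the deletion of any set of links. The following special cases show what it contains.
\begin{itemize}
\item[i.] If the network is deterministic and only links are deleted, then $\Gamma=0$ and source $j$ loses at most $\e/\rho_j$.
\item[ii.] If every decoder has side information only about the source that it wants, then the sources share a single budget: $\sum_j\rho_j(r_j-r'_j)\le\e+\Gamma$.
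\item[iii.] Let the sources be uniform bits, with Hamming distortion and $D_t=0$, and let each decoder know some of the other sources in full. Then $\rho_j=1$, and $\Rc(\Nc)$ is the usual capacity region for independent messages under vanishing block error.
\end{itemize}
To verify the last statement, note that small block error implies small bit error. Conversely, for a code with bit error at most $\delta<1/2$, Lemma~\ref{lem:info} gives $I(B_{j_t};V_t)\ge\ell_{j_t}(1-H_2(\delta))$, where $H_2$ is the binary entropy function. Encode the messages with independent i.i.d.\ outer codebooks across many runs of this code. Each decoder knows the codewords of its side information, and joint typicality decoding from $V_t$ then achieves any rate below $\ell_j(1-H_2(\delta))/n$ for message $j$.

Cases i and iii together contain \cite[Theorem~1]{HEJ}. We now check that the other features of the bound are needed.

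\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item For any sources, side information and distortion requirements as in Section~\ref{s:model}, any $j$ and any $\e>0$, there is a wireline network in which deleting one link of capacity $\e$ lowers the largest achievable $r_j$ by exactly $\e/\rho_j$.
\item For every $k$, there is a wireline network with $k$ messages and decoder side information in which deleting one link of capacity $\e$ forces every message to lose $\e$. So the sum over $\Jc(j)$ in \eqref{eq:loss} cannot be replaced by $a_j$ when $k\ge2$.
\item There are networks with two messages, no side information and arbitrarily large $\Gamma$, in which deleting links of total capacity $2$ lowers the sum capacity by at least $\Gamma/5$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Give each decoder its own node. Let $t$ attain the minimum that defines $\rho_j$. Join node $0$ to $v_t$ by two links, of capacities $C>0$ and $\e$. Join node $0$ to every other node by a link large enough to carry source $j$ uncoded at rate $(C+\e)/\rho_j$. Side information on other sources is independent of $B_j$, so $I(B_j;V_t)\le n(C+\e)$. Lemma~\ref{lem:info} then gives $r_j\le(C+\e)/\rho_j$, and Appendix~A(a) shows that this rate is achievable. After the deletion, the same argument gives $C/\rho_j$.

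2) Use one link of capacity $\e$ from node $0$ to a node with $k$ decoders. Decoder $j$ wants message $j$ and knows all the others. Sending the modulo-$2$ sum of the messages achieves $(\e,\ldots,\e)$. Without the link, only the zero vector is achievable.

3) Node $0$ broadcasts $b$-bit packets. Nodes $1$ and $2$ want one message each, and each sees an erasure with probability $1/2$, independently of the other. Each has a link of capacity $1$ back to node $0$. Take $\Ac=\Vc$ and $p'=p$. A second look is useful only if the first is erased and the second is not, so \eqref{eq:indep} gives $g(P)=2\cdot H(X_0)/4$. Hence $\Gamma=b/2$.

Without the two links, the receivers are statistically identical. Node $1$ could then decode both messages, so $r_1+r_2\le b/2$.

With the links, use the acknowledgment scheme of \cite{GT}. Take $3n/10$ packets for each receiver and repeat each packet until at least one receiver gets it. This takes $4n/5$ slots, up to $o(n)$. For each receiver, about $n/10$ of its packets have now reached only the other one. Send the modulo-$2$ sum of one such packet for each receiver, replacing a packet once it is delivered. Each receiver gains a packet in half of these slots, so about $n/5$ further slots suffice. Running two copies of the scheme in alternate slots absorbs the delay of the acknowledgments. The sum rate is $3b/5$, which exceeds $b/2$ by $\Gamma/5$.
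\end{IEEEproof}

\section{Gaussian networks}\label{s:gauss}

Now let the channel be
\[
Y_v=\sum_{u\in\Vc}h_{vu}X_u+Z_v,
\]
with real gains $h_{vu}$ and independent standard normal noises $Z_v$. The encoders of each node must satisfy $\sum_{i=1}^nX_{v,i}^2\le n$ for all values of their arguments. Links, sources and decoders are as before. A set $\Ac$ containing node $0$ is closed if no link enters it and $h_{vu}=0$ for all $v\in\Ac$ and $u\notin\Ac$.

\begin{theorem}\label{th:gauss}
Let $\Ac$ be closed in a Gaussian super-source network $\Nc$. Obtain $\Nc'$ by deleting links of total capacity $\e$ with tails in $\Ac$, and changing $h_{vu}$ to $h'_{vu}$ for $u,v\in\Ac$. Then the conclusion of Theorem~\ref{th:main} holds with
\begin{align}
\Gamma=\sum_{v\in\Ac^*}\frac12\log\Big(2+\Big(\sum_{u\in\Ac}|h_{vu}-h'_{vu}|\Big)^2\Big).\label{eq:gg}
\end{align}
If the gains are unchanged, then $\Gamma=|\Ac^*|/2\le N/2$.
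\end{theorem}

\begin{IEEEproof}
We first show that any code for $\Nc$ can be approximated by one that uses only quantized outputs. Take nested finite partitions of the real line that generate the Borel sets. Let $\mu$ be the measure under which all channel outputs are i.i.d.\ standard normal. Each encoder and decoder is a function of channel outputs and of finite-valued arguments, namely link bits, sources and side information. Fix the finite-valued arguments. Replace each channel input by its conditional expectation under $\mu$, given the quantized outputs on which it depends. Replace each finite-valued function by its most likely value under the same conditioning.

Under $\mu$, conditioning also on the later quantized outputs of the node changes nothing. So Jensen's inequality shows that the power constraint is preserved. As the partitions are refined, martingale convergence shows that, for almost every output sequence, the finite-valued functions eventually equal the original ones and the channel inputs converge. Given the sources, the outputs have density
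\[
\prod_{v,i}\varphi\Big(y_{v,i}-\sum_uh_{vu}x_{u,i}\Big),
\]
where $\varphi$ is the standard normal density and the $x_{u,i}$ are determined by the sources and the earlier outputs. These densities converge almost everywhere, and hence in $L^1$ by Scheff\'e's lemma. It follows that the distortions converge.

We may thus assume that the code uses quantized outputs $\bar Y_v$ and finitely many input values. It is then a code for a finite-alphabet network. In $\Nc'$, keep the same quantizer outside $\Ac$ and use a second quantizer, with outputs $\bar Y'_v$, inside $\Ac$. Lemma~\ref{lem:sim} applies to this pair of networks, with $g$ given by \eqref{eq:indep}.

Fix $v\in\Ac^*$ and a time $i$, and let $X$ be the input of $\Ac$ at that time. As the second quantizer is refined,
\[
I(X;\bar Y_v|\bar Y'_v)=H(\bar Y_v|\bar Y'_v)-H(\bar Y_v|X)
\]
converges to $I(X;\bar Y_v|Y'_v)$. With $\mathrm h$ denoting differential entropy, this limit is at most
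\begin{align*}
I(X;Y_v|Y'_v)&\le\mathrm h(Y_v-Y'_v)-\mathrm h(Z_v)\\
&\le\frac12\log\Big(2+\E\Big[\sum_u(h_{vu}-h'_{vu})X_{u,i}\Big]^2\Big).
\end{align*}
By Minkowski's inequality and the power constraint, the average of the last expectation over $i$ is at most $(\sum_u|h_{vu}-h'_{vu}|)^2$. Concavity of the logarithm now gives $G\le\Gamma+\delta$ for a fine enough second quantizer, with $\Gamma$ as in \eqref{eq:gg}.

The code produced by Lemma~\ref{lem:sim} satisfies the power constraint, since it only runs copies of the original encoders. Hence $\Rc(\Nc)\subseteq\Rc(\Nc'[\e+\Gamma+2\delta])$ for every $\delta>0$. The code of Lemma~\ref{lem:remove} satisfies the constraint for the same reason. The proof now ends like that of Theorem~\ref{th:main}.
\end{IEEEproof}

For example, suppose that the sources are messages, with any pattern of demands and with any of the other messages as side information. Deleting a wired link of capacity $\e$ costs each message at most $\e+N/2$. Deleting a single wireless link of gain $h$ costs each message at most $\frac12\log(1+h^2/2)+N/2$. Neither bound depends on the other gains.

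\section{Conclusions}\label{s:conclude}

We have bounded the value of a link in super-source networks with noisy channels, lossy or functional demands, and decoder side information. For deterministic networks, the worst-case cost to source $j$ of deleting capacity $\e$ is exactly $\e/\rho_j$. For noisy networks there is an additional term, which pays for letting the source know what the relays observe. Such a term is necessary in general, and it is at most half a bit per node in real Gaussian networks. These bounds give accuracy guarantees for simplifying a single-source network by deleting links, even when neither capacity region is known.

We do not claim that $\Gamma$ is the best additive term for each individual channel. In particular, we do not know whether the term for Gaussian networks must grow with the number of nodes. The proof also does not cover relays that use side information when they transmit, since such relays would need to know the permutations chosen by the source.

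\section*{APPENDIX A\\ Standard results}

(a) \emph{Wyner--Ziv coding} \cite{WZ,Yamamoto}. The least rate in bits per letter at which a single link allows decoder $t$ to reach distortion $D$ is $R_t(D)$. This function is convex and nonincreasing. The alphabet of $Q$ in \eqref{eq:wz} can be bounded in terms of that of $S$. The minimum is thus taken over a compact set, so $R_t(D+\delta)\to R_t(D)$ as $\delta\downarrow0$ whenever $R_t(D)$ is finite.

(b) \emph{Strong functional representation} \cite[Theorem~1]{LG}. For finite-valued $(\Pi,Y)$ there is a finite-valued $\Xi$, independent of $\Pi$, such that $Y$ is a function of $(\Pi,\Xi)$ and
\[
H(Y|\Xi)\le I(\Pi;Y)+\log(I(\Pi;Y)+1)+4.
\]

(c) \emph{Slepian--Wolf coding} \cite{SW}. Consider $M$ i.i.d.\ copies of a finite-valued pair $(Y,T)$, and let $\eta>0$. There is a description of $Y^M$ with at most $M(H(Y|T)+\eta)$ bits from which a receiver that knows $T^M$ recovers $Y^M$, with error probability tending to zero as $M\to\infty$.

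(d) \emph{Types} \cite[Chapter~2]{CK}. Fix finite alphabets and a joint type $Q_{XY}$ for sequences of length $L$. If $y^L$ has type $Q_Y$, then the number of sequences $x^L$ having joint type $Q_{XY}$ with it is $2^{LH_Q(X|Y)-O(\log L)}$. Under an i.i.d.\ distribution $P$, a sequence of type $Q_X$ has probability $2^{-L(H(Q_X)+D(Q_X\|P))}$. The number of joint types is polynomial in $L$. Consequently, for any fixed $y^L$ and i.i.d.\ $X^L$, the joint type of $(X^L,y^L)$ has mutual information at least $\alpha$ with probability at most $2^{-L\alpha+O(\log L)}$.

\end{document}
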